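# Enhancing Shared Representations in Clustered Federated Learning: Soft Weights, Exact Recovery and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning (FL) handles heterogeneous clients by training one predictor per cluster, often on top of a shared feature extractor. Practical methods let a sample belong to several clusters through soft weights. However, the convergence theorem of Guo, Tang and Lin for this architecture needs binary weights and nearly equal cluster sizes, and its error bound does not vanish. The sharper results known for multi-task regression also assign each sample to one task. This paper treats the linear case with arbitrary given weights and any representation dimension. We show that a convex program recovers the noiseless model exactly, under sample-size conditions whose order cannot be improved. With one extra logarithmic factor in these conditions, a polynomial-time algorithm, SoftRep, estimates the representation at the minimax rate at every noise level. Neither result needs balanced clusters or a good initial point.

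## 1 Introduction

In FL, clients train a model together while keeping their data local. When their distributions differ, clustered FL fits $K$ models instead of one [1, 2]. The HCFL⁺ method of Guo, Tang and Lin [3] shares a feature extractor among the $K$ models and gives each sample its own weights over the clusters. In the linear case, the extractor is a matrix $B^*\in\mathbb R^{d\times c}$ and cluster $k$ has a head $\theta_k^*\in\mathbb R^c$. A sample with weight vector $\omega_j\in\mathbb R^K$ has label

$$y_j=x_j^\top B^*h_j+z_j,\qquad h_j=\sum_{k=1}^K\omega_{j;k}\theta_k^*,\qquad j=1,\dots,N.\tag{1}$$

**Binary weights and balanced clusters limit the existing guarantee.** The main theorem of [3, Appendix B.3] assumes that the weights are given and binary, and that every cluster size $\hat N_k$ is at least of order $c^3$ times a logarithm. It bounds the principal angle distance along an alternating scheme by

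$$\operatorname{dist}(\hat B^{t+1},B^*)\le\frac{(1-c_{\min}+0.285\,c_{\max})\operatorname{dist}(\hat B^t,B^*)+0.07\,c_{\max}}{\sqrt{1-c_{\max}/2}},$$

where $c_{\min}/c_{\max}=\min_k\hat N_k/\max_k\hat N_k$. This recursion contracts only if that ratio exceeds $0.535$. Its fixed point is then above $0.15$, even without noise.

**Effective sample sizes as a solution.** Soft clusters have no sizes, so we use two quantities defined by leverage scores. The first, $n_\star$, equals $\min_k\hat N_k$ for binary weights. The second, $m_\star$, measures how many samples carry each direction of the representation. The signal strength is $s=\lambda_{\min}(\sum_jh_jh_j^\top)^{1/2}$.

Our contributions are as follows, with the confidence parameter omitted.

- **Minimax rate for arbitrary weights.** Suppose $n_\star\gtrsim(c+\log K)\log(d+K)$ and $m_\star\gtrsim d\log(d+K)$. At every noise level $\sigma$, SoftRep achieves
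$$\operatorname{dist}(\hat B,B^*)\lesssim\frac{\sigma\sqrt d}{s}+\frac{\sigma^2\sqrt{dK}}{s^2}$$
(Theorem 5.8). We prove a matching lower bound for each fixed collection of weights (Theorem 5.9).
- **Exact recovery at the optimal sample size.** Without noise, $n_\star\gtrsim c+\log K$ and $m_\star\gtrsim d$ suffice for exact recovery (Theorem 5.7). For evenly spread leverage scores this reads $N\gtrsim c(d+K)+K\log K$.
- **Necessity.** None of the three terms $c$, $\log K$ and $d$ can be reduced in order (Proposition 5.10).

## 2 Related Works

With binary weights, (1) is multi-task regression with a shared subspace. It has been studied through moments [4], alternating and gradient methods [5–8], and the trace norm [9]. The proof in [3] follows [5]. Niu, Su, Xu and Yang [10] allow unequal task sizes at constant noise level and prove the two-term lower bound above. Their upper bound loses logarithms and a condition number. Cai, Chakraborty and Kpotufe [11] attain the lower bound when all tasks have the same size $n\gtrsim d$, also for non-isotropic designs, and leave unequal sizes open. The two-term rate goes back to matrix denoising [12]. In this paper we obtain it for arbitrary soft weights and all noise levels, and a cluster may hold far fewer than $d$ samples.

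With general weights, (1) takes rank-one measurements of a rank-$c$ matrix, and only one side of each measurement is random. Optimal sample sizes are known when both sides are random [13]. With Fourier weights and $c=1$, the problem is blind deconvolution [14]. Related Fourier designs of higher rank are treated in [15] with polylogarithmic oversampling. For $c=1$, $d=K$ and incoherence $\mu$, Chen, Fan, Wang and Yan [16] prove a matrix error of order $\sigma\sqrt{K\log N}$, given $N\gtrsim\mu^2K\log^9N$ and small enough noise. In the real-valued counterpart, our theorem gives $\sigma\sqrt K$ at every noise level from $N\gtrsim K(\mu^2+\log K)\log K$. Optimal sample sizes were recently obtained for matrix completion [17, 18], which has a different sampling model.

Our proofs borrow several ideas. These are the nuclear-norm cone argument [19], the small-ball method [20], Rubio de Francia's construction of majorants [21], self-normalization by Gaussian mixtures [22], fresh batches in each round [23], and products of independent replicas [24, 10]. The Gaussian prior in the lower bound follows [12, 10]. The main new steps are a curvature bound that truncates each sample at its own level (Lemmas 5.1–5.3) and an error measure that contracts for arbitrary weights (Lemma 5.6).

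## 3 Revisiting and Extending the Linear Representation Case

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Also $\|\xi\|_{\psi_2}=\inf\{r>0:\mathbb Ee^{\xi^2/r^2}\le2\}$. The letter $C$ denotes sufficiently large absolute constants, which may change from line to line. We omit the client index, since it plays no role in the analysis.

### 3.1 Definition and Assumptions

**Assumption 1 (Sub-Gaussian design).** The pairs $(x_j,z_j)$ are independent. Each $x_j$ has mean zero and covariance $I_d$, and $\mathbb Ee^{\langle a,x_j\rangle}\le e^{\|a\|^2/2}$ for all $a$.

**Assumption 2 (Uncorrelated noise).** $\mathbb E[z_jx_j]=0$ and $\|z_j\|_{\psi_2}\le\sigma$.

**Assumption 3 (Given weights and diversity).** The $\omega_j$ are known, deterministic and nonzero, and they span $\mathbb R^K$. The $h_j$ span $\mathbb R^c$, and $B^*$ has orthonormal columns.

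These assumptions hold throughout. The weights need not be binary or even nonnegative, and the heads need not be normalized. For $B\in\mathbb R^{d\times c}$ with orthonormal columns, $\operatorname{dist}(B,B^*)=\|(I-BB^\top)B^*\|$.

**Definition 3.1 (Effective sample sizes).** Let $\Gamma=\sum_j\omega_j\omega_j^\top$ and $H=\sum_jh_jh_j^\top$. Define

$$\ell_j=\omega_j^\top\Gamma^{-1}\omega_j,\qquad \tau_j=h_j^\top H^{-1}h_j,\qquad \ell=\max_j\ell_j,\qquad\tau=\max_j\tau_j,$$

and set $n_\star=1/\ell$, $m_\star=1/\tau$ and $s^2=\lambda_{\min}(H)$.

For probability weights and the normalization $\|\theta_k^*\|=\sqrt c$ of [3], we have $m_\star\ge s^2/c$.

### 3.2 Whitening the Weights

Let $\Theta^*$ have rows $\theta_k^{*\top}$. Put $w_j=\Gamma^{-1/2}\omega_j$ and $M^*=B^*\Theta^{*\top}\Gamma^{1/2}\in\mathbb R^{d\times K}$. Then $M^*w_j=B^*h_j$, and

$$y=\mathcal A(M^*)+z,\qquad\text{where }\mathcal A(M)_j=x_j^\top Mw_j.$$

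Let $M^*=U\Lambda V^\top$ be a compact singular value decomposition. Since $M^*M^{*\top}=B^*HB^{*\top}$, the matrices $U$ and $B^*$ have the same column space, and the least diagonal entry of $\Lambda$ is $s$. Moreover,

$$\sum_jw_jw_j^\top=I_K,\qquad\|w_j\|^2=\ell_j,\qquad\|V^\top w_j\|^2=\tau_j,\qquad\sum_j\ell_j=K,\qquad\sum_j\tau_j=c.\tag{2}$$

We fix a confidence parameter $u\ge1$ and write $D=d+K+u$.

## 4 SoftRep: Tackling the Remaining Challenges

### 4.1 Remaining Challenges

- *Coupled heads.* With soft weights, fitting the heads no longer splits into $K$ independent regressions.
- *Noise created by the signal.* A moment estimator has an error proportional to the signal, even when $\sigma=0$. Fresh batches reduce this error geometrically, but the number of batches grows without bound as $\sigma\to0$.

### 4.2 Improve the Start: A Convex Objective

We begin by solving

$$\min_{M\in\mathbb R^{d\times K}}\ \tfrac12\|y-\mathcal A(M)\|^2+\lambda\|M\|_*.\tag{3}$$

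Up to scaling, this is the squared loss of [3] with unrestricted width and the weight decay $\frac\lambda2(\|B\|_F^2+\sum_j\|\Theta^\top\omega_j\|^2)$. Its error will be $\sigma$ times a polynomial in $D$, so $O(\log D)$ further rounds suffice for every $\sigma$.

### 4.3 Improve the Rounds: Replicated Updates

For a set $S$ of samples, define

$$\Sigma_S=\sum_{j\in S}w_jw_j^\top,\qquad Y_S(M)=M+\sum_{j\in S}(y_j-x_j^\top Mw_j)\,x_jw_j^\top\Sigma_S^{-1}.$$

The server can form both from sums computed by the clients. A *round* starts from $M$ and three unused batches $S_1,S_2,S_3$. With $Y_b=Y_{S_b}(M)$, it returns

$$\hat B=\text{orthonormal eigenvectors of }Y_1Y_2^\top+Y_2Y_1^\top\text{ for its }c\text{ largest eigenvalues},\qquad M^+=\hat B\hat B^\top Y_3.\tag{4}$$

**Algorithm 1 (SoftRep).**

1. Let $T=\lceil\log D\rceil$. Assign each sample independently to one of seven large batches, with probability $1/8$ each, or to one of $3T$ small batches, with probability $1/(24T)$ each.
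2. On the first large batch $S$, solve (3) with $w_j$ replaced by $\Sigma_S^{-1/2}w_j$ and $\lambda=C\sigma\sqrt D$, to additive accuracy $c\lambda^2$. Multiply the result on the right by $\Sigma_S^{-1/2}$ to obtain $M^0$.
3. Run $T$ rounds on the small batches, then two rounds on the remaining large batches.
4. Output the last $\hat B$, the last iterate $\hat M$, and the heads $\hat\Theta^\top=\hat B^\top\hat M\Gamma^{-1/2}$.

## 5 Theoretical Study

### 5.1 Preliminary and Lemmas

We use four standard facts.

**(F1)** [25] If $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}$ for all $a$, then $\Pr(\|A\xi\|>\|A\|_F+\sqrt{2t}\|A\|)\le e^{-t}$ for every fixed matrix $A$ and $t>0$.

**(F2)** [26] For independent symmetric $k\times k$ matrices $X_j$ and $\alpha>0$,
$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum_jX_j\big)\ge t\Big)\le e^{-\alpha t}\operatorname{tr}\exp\big(\textstyle\sum_j\log\mathbb Ee^{\alpha X_j}\big).$$
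If $0\preceq X_j\preceq LI$ and $\sum_j\mathbb EX_j=\pi I$, then $\frac\pi2I\preceq\sum_jX_j\preceq2\pi I$ except with probability $2ke^{-\pi/(8L)}$.

**(F3)** [27, Lemma 6.3 and Theorem 4.12] Let $\varphi_j$ be $L_j$-Lipschitz with $\varphi_j(0)=0$, and let $\epsilon_j$ be independent random signs. With suprema over any bounded set of tuples $(a_j)$,
$$\Big\|\sup\Big|\sum_j\big(\varphi_j(\langle x_j,a_j\rangle)-\mathbb E\varphi_j(\langle x_j,a_j\rangle)\big)\Big|\Big\|_{L^u}\le4\Big\|\sup\Big|\sum_j\epsilon_jL_j\langle x_j,a_j\rangle\Big|\Big\|_{L^u}.$$

**(F4)** [28] A product of two sub-Gaussian variables is sub-exponential. For independent centered $\zeta_j$ with bounded sub-exponential norms, $|\sum_jb_j\zeta_j|\le C(\sqrt t\|b\|+t\|b\|_\infty)$ except with probability $2e^{-t}$. The unit sphere of $\mathbb R^k$ has a $1/2$-net of size at most $5^k$, and the maximum of a seminorm over this net is at least half its maximum over the sphere.

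The sample sizes enter through one small parameter $\gamma$. Define

$$q_j=c+u+\log(K/\ell_j),\qquad q=c+u+\log(K/\ell),\qquad\gamma^2=\ell q+\tau(d+u).$$

For $a\ge2$, the function $t\mapsto\sqrt t\,(a+\log(1/t))$ increases on $(0,1]$. Hence

$$\ell_jq_j\le\sqrt{\ell\ell_j}\,q_j\le\ell q\le\gamma^2.\tag{5}$$

The function $t\log(1/t)$ increases on $(0,1/e]$. So for $L\ge3$ and $1\le T\le e^u$,

$$n_\star\ge LT(c+\log K+u)\quad\Longrightarrow\quad\ell q\le\frac{3+\log L}{LT}.\tag{6}$$

If also $m_\star\ge LT(d+u)$, then $\gamma^2T$ is as small as we wish once $L$ is large.

Lemmas 5.1–5.3 assume $\gamma\le\eta$, where $\eta$ is a small absolute constant chosen in Lemma 5.3.

**Lemma 5.1 (Truncation levels).** There are deterministic $p_1,\dots,p_N>0$ such that, for every $i$,

$$\tau_i+\frac{\eta^2}D\le p_i^2\le\frac{4\eta^2}{d+u},\qquad\sum_j\ell_jp_j^2\le4\eta^2,\qquad\sum_j\langle w_i,w_j\rangle^2p_j^2\le2\ell_ip_i^2.$$

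*Proof.* Let $Q_{ij}=\langle w_i,w_j\rangle^2/\ell_i$. By (2), $Q$ is a stochastic matrix and $\sum_i\ell_iQ_{ij}=\ell_j$. Put $f_j=\tau_j+\eta^2/D$ and define the vector $p^2=\sum_{m\ge0}2^{-m}Q^mf$.

Then $f_i\le p_i^2\le2\max_jf_j\le4\eta^2/(d+u)$. Next, $\sum_j\ell_jp_j^2=2\sum_j\ell_jf_j\le2(\ell c+\eta^2)\le4\eta^2$. Finally, $Qp^2=2(p^2-f)\le2p^2$. ∎

Define $\varphi_j(t)=\min\{t^2,p_j|t|\}$. For $\Delta\ne0$, let $\rho(\Delta)$ be the unique positive number with

$$\sum_j\varphi_j\big(\|\Delta w_j\|/\rho(\Delta)\big)=c,$$

and let $\rho(0)=0$. Then $\rho(t\Delta)=t\rho(\Delta)$ for $t\ge0$. For $d\times K$ matrices, also put

$$\Delta_\perp=(I-UU^\top)\Delta(I-VV^\top),\qquad\|G\|_\sharp=\max\Big\{\|G\|,\ \max_j\frac{\|U^\top Gw_j\|}{p_j}\Big\}.$$

**Lemma 5.2.** For all $\Delta$ and $G$, with $\rho=\rho(\Delta)$,

$$\|\Delta V\|_*\le2c\rho,\qquad\frac1N\sum_j\|\Delta w_j\|\le2\rho\sqrt{\frac cN},\qquad\|\Delta\|_F\le\rho\Big(\sqrt c+\frac{c\sqrt D}\eta\Big),$$

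$$|\langle G,\Delta\rangle|\le\|G\|_\sharp\,(4c\rho+\|\Delta_\perp\|_*).\tag{7}$$

*Proof.* By scaling, assume $\rho=1$. Let $r_j=\|\Delta w_j\|$. Then $\sum_{r_j\le p_j}r_j^2\le c$ and $\sum_{r_j>p_j}p_jr_j\le c$. Since $\|\Delta\|_F^2=\sum_jr_j^2$ and $p_j\ge\eta/\sqrt D$, the Frobenius bound follows. The same split and the Cauchy–Schwarz inequality give

$$\sum_jb_jr_j\le2c\qquad\text{whenever }0\le b_j\le p_j\text{ and }\sum_jb_j^2\le c.\tag{8}$$

We have $\Delta V=\sum_j(\Delta w_j)(V^\top w_j)^\top$, so $b_j=\sqrt{\tau_j}$ gives the first bound. By (2), $cD/N\le c\ell+\tau(d+u)\le\eta^2$. Thus $b_j=\sqrt{c/N}$ is allowed in (8), which gives the second bound.

For (7), write $\Delta=UU^\top\Delta+(I-UU^\top)\Delta VV^\top+\Delta_\perp$. The last two terms contribute at most $\|G\|(2c+\|\Delta_\perp\|_*)$. The first contributes $\sum_j\langle U^\top Gw_j,U^\top\Delta w_j\rangle$. Since $\sum_j\|U^\top Gw_j\|^2=\|U^\top G\|_F^2\le c\|G\|^2$, we may apply (8) with $b_j=\|U^\top Gw_j\|/\|G\|_\sharp$. ∎

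**Lemma 5.3 (Restricted curvature).** With probability at least $1-e^{-u}$, every $\Delta$ with $\|\Delta_\perp\|_*\le12c\rho(\Delta)$ satisfies $\|\mathcal A(\Delta)\|^2\ge c\rho(\Delta)^2/256$.

*Proof.* It suffices to treat $\mathcal C=\{\Delta:\rho(\Delta)=1,\ \|\Delta_\perp\|_*\le12c\}$. Let $J(\Delta)=\sum_j\varphi_j(x_j^\top\Delta w_j)$, which is at most $\|\mathcal A(\Delta)\|^2$.

For a unit vector $a$, Assumption 1 gives $\mathbb E\langle x_j,a\rangle^4\le16$. By the Paley–Zygmund inequality, $\Pr(|\langle x_j,a\rangle|\ge1/2)\ge1/32$. Since $\varphi_j(t/2)\ge\varphi_j(t)/4$, we get $\mathbb EJ(\Delta)\ge c/128$ on $\mathcal C$.

Let $G=\sum_j\epsilon_jp_jx_jw_j^\top$. Each $\varphi_j$ is $2p_j$-Lipschitz, so (F3) and (7) give

$$\Big\|\sup_{\mathcal C}|J-\mathbb EJ|\Big\|_{L^u}\le128\,c\,\big(\mathbb E\|G\|_\sharp^u\big)^{1/u}.$$

We bound the two parts of $\|G\|_\sharp$, with constants that do not depend on $\eta$. Fix $t\ge1$.

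For a unit vector $a$, we have $G^\top a=A\xi$, where $A$ has columns $p_jw_j$ and $\xi_j=\epsilon_j\langle x_j,a\rangle$. Lemma 5.1 gives $\|A\|_F\le2\eta$ and $\|A\|\le2\eta/\sqrt{d+u}$. Apply (F1) at level $tu+d\log5$ on a net. This shows $\|G\|\le C\eta\sqrt t$ except with probability $e^{-tu}$.

The vector $U^\top Gw_i=\sum_j\epsilon_jp_j\langle w_i,w_j\rangle U^\top x_j\in\mathbb R^c$ is sub-Gaussian with variance proxy $2\ell_ip_i^2$, by Lemma 5.1. By (F1) and (5),

$$\|U^\top Gw_i\|\le p_i\sqrt{6t\ell_iq_i}\le p_i\eta\sqrt{6t}$$

except with probability $e^{-tu}\ell_i/K$. These probabilities sum to $e^{-tu}$.

Hence $\Pr(\|G\|_\sharp>C\eta\sqrt t)\le2e^{-tu}$ for all $t\ge1$. Integrating gives $(\mathbb E\|G\|_\sharp^u)^{1/u}\le C\eta$. By Markov's inequality, $\sup_{\mathcal C}|J-\mathbb EJ|\le C\eta c$ with probability at least $1-e^{-u}$. Choose $\eta$ so that $C\eta\le1/256$. ∎

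From now on $\eta$ is absorbed into the constants. For $0<\pi\le1$, call a fixed set $S$ a *$\pi$-batch* if $\frac\pi2I\preceq\Sigma_S\preceq2\pi I$.

**Lemma 5.4 (Batch noise).** Let $S$ be a $\pi$-batch with $\ell(u+\log K)\le\pi$. Let the pairs $(x_j,\xi_j)$ be independent, with $\|\xi_j\|_{\psi_2}\le r_j\le r$. Here $\xi_j$ may depend on $x_j$. Put

$$E=\sum_{j\in S}(\xi_jx_j-\mathbb E[\xi_jx_j])\,w_j^\top\Sigma_S^{-1}.$$

Each of the following holds with probability at least $1-3e^{-u}$.

(a) $\|E\|\le Cr\sqrt{(d+u)/\pi}+C\pi^{-1}(\sum_{j\in S}\ell_jr_j^2)^{1/2}$. In particular, $\|E\|\le Cr\sqrt{D/\pi}$.

(b) $\|ER\|\le Cr\|R\|\sqrt{(d+u)/\pi}$, for a fixed matrix $R$ with at most $d$ columns.

(c) $\max_{i\le N}\|B^\top Ew_i\|\le Cr\gamma/\sqrt\pi$, for a fixed $B\in\mathbb R^{d\times c}$ with orthonormal columns, provided $\gamma^2\le\pi$.

*Proof.* Discard indices with $r_j=0$ and let $\bar\xi_j=\xi_j/r_j$. For a unit vector $a$, let $\zeta_j=\bar\xi_j\langle x_j,a\rangle-\mathbb E[\bar\xi_j\langle x_j,a\rangle]$. These variables have bounded sub-exponential norms.

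We first show that, for an absolute constant $C_0$,

$$\mathbb E\exp\Big(\alpha\zeta_j-\tfrac{C_0}2\alpha^2(1+\bar\xi_j^2)\Big)\le1\qquad\text{for all }\alpha\in\mathbb R.\tag{9}$$

For $|\alpha|$ below a small constant, this follows from $\mathbb Ee^{\alpha\zeta_j}\le e^{C\alpha^2}$. Otherwise, use $\alpha\bar\xi_j\langle x_j,a\rangle\le\alpha^2\bar\xi_j^2+\langle x_j,a\rangle^2/4$ and $\mathbb Ee^{\langle x_j,a\rangle^2/4}\le\sqrt2$. They give $\mathbb Ee^{\alpha\zeta_j-\alpha^2\bar\xi_j^2}\le\sqrt2e^{|\alpha|}\le e^{C\alpha^2}$.

Now fix any nonzero $R$ with $K$ rows. With sums over $S$, set

$$g_j=r_jR^\top\Sigma_S^{-1}w_j,\qquad\nu^2=4r^2\|R\|^2/\pi,\qquad f^2=\sum_j\|g_j\|^2,\qquad\alpha=(u+\log K)/\nu^2.$$

Then $\sum_jg_jg_j^\top\preceq\nu^2I$ and $\alpha\|g_j\|^2\le\alpha\nu^2\ell/\pi\le1$. Jensen's inequality gives $\mathbb Ee^{t\bar\xi_j^2}\le2^t$ for $0\le t\le1$, so $\log\mathbb E\exp(\alpha\bar\xi_j^2g_jg_j^\top)\preceq\alpha g_jg_j^\top$. Apply (F2) on the span of the $g_j$, which has dimension at most $K$, and also to the scalars $\bar\xi_j^2\|g_j\|^2$. Except with probability $2e^{-u}$, the matrix $W=C_0\sum_j(1+\bar\xi_j^2)g_jg_j^\top$ satisfies

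$$\|W\|\le3C_0\nu^2,\qquad\operatorname{tr}W\le C_0(2f^2+\nu^2).\tag{10}$$

Let $v=(ER)^\top a=\sum_j\zeta_jg_j$. By (9), $\mathbb E\exp(\langle b,v\rangle-b^\top Wb/2)\le1$ for every $b$. Averaging over $b\sim\mathcal N(0,\nu^{-2}I)$ yields

$$\mathbb E\Big[\det(I+W/\nu^2)^{-1/2}\exp\big(\tfrac12v^\top(\nu^2I+W)^{-1}v\big)\Big]\le1.$$

So $\|v\|^2\le(\nu^2+\|W\|)(2t+\operatorname{tr}W/\nu^2)$ except with probability $e^{-t}$. The matrix $W$ does not depend on $a$. Taking $t=u+d\log5$ on a net and using (10), we obtain

$$\|ER\|\le C(\nu\sqrt{d+u}+f).$$

For (a), take $R=I$. Then $f^2\le4\pi^{-2}\sum_{j\in S}\ell_jr_j^2$, and $\sum_{j\in S}\ell_j=\operatorname{tr}\Sigma_S\le2\pi K$. For (b), use $f^2\le d\nu^2$.

For (c), fix $i$ and a unit vector $a$ in the column space of $B$. Then $a^\top Ew_i=\sum_jb_j\zeta_j$ with $b_j=r_jw_j^\top\Sigma_S^{-1}w_i$. These coefficients satisfy $\|b\|^2\le2r^2\ell_i/\pi$ and $\|b\|_\infty\le2r\sqrt{\ell\ell_i}/\pi$. By (F4) on a net of size $5^c$, and by (5),

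$$\|B^\top Ew_i\|\le Cr\big(\sqrt{\ell_iq_i/\pi}+\sqrt{\ell\ell_i}\,q_i/\pi\big)\le Cr\gamma/\sqrt\pi$$

except with probability $2e^{-u}\ell_i/K$. Sum these probabilities over $i$. ∎

Write $\kappa(b)=\min\{\sqrt b,\,b/s\}$. Note that $\kappa(tb)\le t\kappa(b)$ for $t\ge1$.

**Lemma 5.5 (Two replicas).** Let $Y_i=M^*+E_i$ for $i=1,2$. Suppose $\|E_iV\|\le a$ and $\|E_1E_2^\top\|\le a^2+b$, where $a,b\ge0$. Let $\hat B$ be as in (4) and $\Pi=I-\hat B\hat B^\top$. Then $\|\Pi M^*\|\le C(a+\kappa(b))$.

*Proof.* Put $\bar E=(E_1+E_2)/2$ and $F=(M^*+\bar E)V$. Expanding gives

$$\tfrac12(Y_1Y_2^\top+Y_2Y_1^\top)=FF^\top+\Xi,\qquad\Xi=\tfrac12(E_1E_2^\top+E_2E_1^\top)-\bar EVV^\top\bar E^\top.$$

Here $\|\Xi\|\le\xi:=2a^2+b$. The matrix $FF^\top$ is positive semidefinite of rank at most $c$. By Weyl's inequality, all eigenvalues of $FF^\top+\Xi$ after the $c$ largest lie in $[-\xi,\xi]$. Hence $\|\Pi FF^\top\|\le2\xi$, and so $\|\Pi F\|\le\sqrt{2\xi}$. It follows that

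$$\|\Pi M^*\|\le a+\|\Pi F\|\le3a+\sqrt{2b}.$$

It remains to prove the bound $C(a+b/s)$. If $a>s/2$, it follows from $\sqrt b\le a+2b/s$. If $a\le s/2$, the least singular value of $F$ is at least $s/2$, so $\|\Pi F\|\le4\xi/s\le4a+4b/s$. ∎

We measure only the part of the error that exceeds the noise level. Define

$$\|A\|_\diamond=\sqrt{d+u}\,\max_j\|Aw_j\|+\sqrt\ell\,\|A\|_F,$$

$$\Phi(M)=\min\big\{\|\Delta''\|_\diamond:\ M-M^*=\Delta'+\Delta'',\ \max_j\|\Delta'w_j\|\le\sigma\big\}.$$

The target accuracy is $\mathcal R=\sigma\sqrt{d+u}+\kappa\big(\sigma^2\sqrt{(d+u)K}\big)$. It lies between $\sigma$ and $2\sigma\sqrt D$.

**Lemma 5.6 (One round).** Run (4) from a fixed $M$ on disjoint $\pi$-batches. Write $\Phi=\Phi(M)$ and $\Pi=I-\hat B\hat B^\top$. The following hold with probability at least $1-Ce^{-u}$.

(a) If $\ell(u+\log K)\le\pi$, then $\|\Pi M^*\|\le C(\Phi/\sqrt\pi+\mathcal R/\pi)$. This part does not use $S_3$.

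(b) If $\gamma^2\le\pi/C$, then
$$\Phi(M^+)\le C\gamma(\Phi/\sqrt\pi+\mathcal R/\pi),\qquad\|M^+-M^*\|\le C(\Phi+\sigma\sqrt D)/\pi.$$

*Proof.* Take a decomposition $\Delta=M-M^*=\Delta'+\Delta''$ that attains $\Phi$. The residual of sample $j$ is $z_j-x_j^\top\Delta w_j$, and its product with $x_j$ has mean $-\Delta w_j$. Therefore $Y_b=M^*+E_b$ with $E_b=E_b'+E_b''$. These two terms are the matrices of Lemma 5.4 for

$$\xi_j'=z_j-x_j^\top\Delta'w_j\quad(r_j=C\sigma),\qquad\xi_j''=-x_j^\top\Delta''w_j\quad(r_j=C\|\Delta''w_j\|).$$

We have $\sum_{j\in S_b}\ell_j\|\Delta''w_j\|^2\le2\pi\ell\|\Delta''\|_F^2$. So Lemma 5.4(a) gives

$$\|E_b'\|\le C\sigma\sqrt{D/\pi},\qquad\|E_b''\|\le C\Phi/\sqrt\pi.\tag{11}$$

(a) Let $a=(\sigma\sqrt{d+u}+\Phi)/\sqrt\pi$. Lemma 5.4(b) and (11) give $\|E_bV\|\le Ca$. Now expand $E_1E_2^\top$ into four products.

By (11), $\|E_1''E_2''^\top\|\le Ca^2$. For each of the two mixed products, condition on the doubly primed factor and apply Lemma 5.4(b) to the singly primed factor, which comes from the other batch. Both products have norm at most $Ca^2$. In the same way, conditioning on $E_2'$ gives

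$$\|E_1'E_2'^\top\|\le C\sigma^2\sqrt{(d+u)D}/\pi\le Ca^2+C\sigma^2\sqrt{(d+u)K}/\pi.$$

Lemma 5.5 now proves (a).

(b) We have

$$M^+-M^*=\hat B\hat B^\top E_3'+\big(\hat B\hat B^\top E_3''-\Pi M^*\big).\tag{12}$$

The matrix $\hat B$ is independent of the third batch. By Lemma 5.4(c), $\max_j\|\hat B^\top E_3'w_j\|\le C\sigma\gamma/\sqrt\pi\le\sigma$. So the first term in (12) is an admissible $\Delta'$ for $M^+$. By Lemma 5.4(c) and (11),

$$\|\hat B\hat B^\top E_3''\|_\diamond\le C\gamma\Phi/\sqrt\pi+\sqrt{\ell c}\,\|E_3''\|\le C\gamma\Phi/\sqrt\pi.$$

Since $\Pi M^*=\Pi M^*VV^\top$, we also have

$$\|\Pi M^*\|_\diamond\le\big(\sqrt{(d+u)\tau}+\sqrt{\ell c}\big)\|\Pi M^*\|\le2\gamma\|\Pi M^*\|.$$

Together with (a), these bound $\Phi(M^+)$. The operator norm bound follows from (a), (11) and (12). ∎

### 5.2 Main Results

The first theorem concerns the convex program alone. It uses no sample splitting and allows arbitrary errors in the labels.

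**Theorem 5.7 (Exact and stable recovery).** Suppose

$$n_\star\ge C(c+\log K+u),\qquad m_\star\ge C(d+u).$$

The following hold with probability at least $1-7e^{-u}$.

(a) $M^*$ is the unique minimizer of $\|M\|_*$ subject to $\mathcal A(M)=\mathcal A(M^*)$. So noiseless data determine the column space of $B^*$ and every $B^*\theta_k^*$ exactly.

(b) Replace $y$ by $y+\varepsilon$, for any $\varepsilon\in\mathbb R^N$, which may depend on the data. Let $\lambda>0$ satisfy $\lambda\ge\max\{C\sigma\sqrt D,\|\varepsilon\|/\sqrt c\}$. Let $\hat M$ solve (3) to additive accuracy $c\lambda^2$, and let $\hat B$ hold its top $c$ left singular vectors. Then

$$\frac1N\sum_j\|\hat Mw_j-B^*h_j\|\le C\lambda\sqrt{\frac cN},\qquad\frac1c\|(I-\hat B\hat B^\top)B^*\|_*\le\frac{C\lambda}s,\qquad\|\hat M-M^*\|_F\le C\lambda c\sqrt D.$$

*Proof.* By (6) we may assume $\gamma\le\eta$. Let $Z=\sum_jz_jx_jw_j^\top$, and apply Lemma 5.4(a) and (c) to the whole sample with $\pi=1$. Since $p_j\ge\eta/\sqrt D$, we get $\|Z\|_\sharp\le C\sigma\sqrt D$. We work on this event and that of Lemma 5.3.

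For any $\Delta$, with $\rho=\rho(\Delta)$, the subgradient inequality for the nuclear norm and Lemma 5.2 give

$$\|M^*+\Delta\|_*-\|M^*\|_*\ge\langle UV^\top,\Delta\rangle+\|\Delta_\perp\|_*\ge\|\Delta_\perp\|_*-2c\rho.\tag{13}$$

(a) Suppose $\mathcal A(\Delta)=0$ and $\|M^*+\Delta\|_*\le\|M^*\|_*$. By (13), $\|\Delta_\perp\|_*\le2c\rho$. Lemma 5.3 then forces $\rho=0$, so $\Delta=0$.

(b) Let $\Delta=\hat M-M^*$. Comparing the objective at $\hat M$ and $M^*$, and using (13), gives

$$\tfrac12\|\mathcal A(\Delta)\|^2\le\langle Z,\Delta\rangle+\langle\varepsilon,\mathcal A(\Delta)\rangle+\lambda(2c\rho-\|\Delta_\perp\|_*)+c\lambda^2.$$

We have $\|Z\|_\sharp\le\lambda/2$ and $\langle\varepsilon,\mathcal A(\Delta)\rangle\le c\lambda^2+\frac14\|\mathcal A(\Delta)\|^2$. By (7),

$$\tfrac14\|\mathcal A(\Delta)\|^2+\tfrac\lambda2\|\Delta_\perp\|_*\le4c\lambda\rho+2c\lambda^2.$$

If $\rho\ge\lambda$, then $\|\Delta_\perp\|_*\le12c\rho$, and Lemma 5.3 gives $c\rho^2/1024\le6c\lambda\rho$. So in all cases $\rho\le C\lambda$ and $\|\Delta_\perp\|_*\le Cc\lambda$. Lemma 5.2 yields the first and third bounds.

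Let $\Pi=I-\hat B\hat B^\top$. A truncated singular value decomposition is a best rank-$c$ approximation in nuclear norm, so

$$\|\Pi\hat M\|_*\le\|(I-UU^\top)\hat M\|_*\le\|\Delta V\|_*+\|\Delta_\perp\|_*.$$

Hence $s\|\Pi U\|_*\le\|\Pi M^*V\|_*\le\|\Pi\hat M\|_*+\|\Delta V\|_*\le Cc\lambda$. ∎

**Theorem 5.8 (Main theorem).** Let $\sigma>0$ and $T=\lceil\log D\rceil$.

(a) Suppose $n_\star\ge CT(c+\log K+u)$ and $m_\star\ge CT(d+u)$. With probability at least $1-CTe^{-u}$, the output of SoftRep satisfies

$$\operatorname{dist}(\hat B,B^*)\le C\left(\frac{\sigma\sqrt{d+u}}s+\frac{\sigma^2\sqrt{(d+u)K}}{s^2}\right),\tag{14}$$

as well as $\|\hat M-M^*\|\le C\sigma\sqrt D$ and

$$\frac1N\sum_j\|\hat B\hat\Theta^\top\omega_j-B^*\Theta^{*\top}\omega_j\|^2\le\frac{C\sigma^2c\,(d+K+u)}N.$$

(b) Suppose instead that $\max_j\|h_j\|\le\sigma$ and $n_\star\ge C(\log K+u)$. Assign each sample to $S_1$ or $S_2$ by a fair coin, and compute $\hat B$ by (4) from $M=0$. Then (14) holds with probability at least $1-Ce^{-u}$.

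*Proof.* (a) We may assume $T\le e^u$, since otherwise the claim is empty. By (6), $\gamma^2T$ is as small as we need. By (F2), a batch drawn with probability $\pi$ is a $\pi$-batch except with probability $2Ke^{-\pi n_\star/8}\le2e^{-u}$. Fix a partition in which this holds for every batch. Each iterate is then independent of the data in all later batches, so Lemma 5.6 applies conditionally in each round.

The first batch has $\Sigma_S\succeq I/16$. Its effective sample sizes are therefore at least $n_\star/16$ and $m_\star/16$. Theorem 5.7(b) gives $\|M^0-M^*\|_F\le C\sigma cD$, and so $\Phi(M^0)\le C\sigma D^3$.

In the first $T$ rounds $\pi=1/(24T)$, and Lemma 5.6(b) gives

$$\Phi(M^{t+1})\le e^{-3}\Phi(M^t)+\sqrt T\,\mathcal R.$$

Hence $\Phi(M^T)\le C\sigma+2\sqrt T\mathcal R\le C\sqrt T\mathcal R$. The next round has $\pi=1/8$, so

$$\Phi(M^{T+1})\le C\gamma(\sqrt T+1)\mathcal R\le C\mathcal R.$$

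In the last round, Lemma 5.6 gives $\|\Pi M^*\|\le C\mathcal R$ and $\|\hat M-M^*\|\le C\sigma\sqrt D$. Now (14) follows from $\|\Pi M^*\|\ge s\operatorname{dist}(\hat B,B^*)$. The sum in the last claim equals $\|\hat M-M^*\|_F^2$, and this matrix has rank at most $2c$. A union bound over the batches and rounds completes the proof of (a).

(b) By (F2), both sets are $1/2$-batches except with probability $4e^{-u}$. Taking $\Delta'=-M^*$ shows that $\Phi(0)=0$. Apply Lemma 5.6(a). ∎

**Theorem 5.9 (Lower bounds for all weights).** Fix any weights and any design satisfying Assumptions 1 and 3. Let $z_j\sim\mathcal N(0,\sigma^2)$ be independent of the inputs, and let $d\ge\max\{2c,C\}$. Let $\hat B$ be any estimator.

(a) For every $\Theta^*$ there is a $B^*$ such that, with probability at least $1/4$,
$$\operatorname{dist}(\hat B,B^*)\ge C^{-1}\min\{1,\sigma\sqrt d/s\}.$$

(b) Let $K\ge d$ and $s_0>0$. There is a pair $(B^*,\Theta^*)$ with $s\ge s_0$ and $m_\star\ge K/(C\ell q)$ such that, with probability at least $1/4$,
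$$\operatorname{dist}(\hat B,B^*)\ge C^{-1}\min\{1,\sigma^2\sqrt{dK}/s_0^2\}.$$

*Proof.* Fix a $d\times c$ matrix $[U_0,a_0]$ with orthonormal columns. Its orthogonal complement contains at least $e^{d/C}$ unit vectors $b_i$ at mutual distances at least $1/2$. For $\delta\le1/2$, put

$$a_i=\sqrt{1-\delta^2}\,a_0+\delta b_i,\qquad B_i=[U_0,a_i].$$

For $i\ne i'$ we have $\|a_i-a_{i'}\|\le2\delta$ and $\operatorname{dist}(B_i,B_{i'})\ge\delta/3$. Suppose all Kullback–Leibler divergences between these hypotheses are below a sufficiently small multiple of $d$. By Fano's inequality, for uniformly random $i$, any estimator then has error at least $\delta/6$ with probability at least $1/2$.

(a) Rotate $\mathbb R^c$ so that the last coordinate vector is an eigenvector of $H$ with eigenvalue $s^2$. The divergence between hypotheses $i$ and $i'$ is $s^2\|a_i-a_{i'}\|^2/(2\sigma^2)\le2s^2\delta^2/\sigma^2$. Take $\delta=C^{-1}\min\{1,\sigma\sqrt d/s\}$.

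(b) A uniform unit vector in $\mathbb R^K$, multiplied by $\sqrt K$, satisfies the hypothesis of (F1). Apply (F1) at level $3+\log(K/\ell_j)$ to a uniformly random $V_0\in\mathbb R^{K\times(c-1)}$ with orthonormal columns. By (5), some such $V_0$ has $\|V_0^\top w_j\|^2\le C\ell q/K$ for all $j$. Fix it, and set

$$g\sim\mathcal N\Big(0,\frac{4s_0^2}K(I-V_0V_0^\top)\Big),\qquad\Theta^*=\Gamma^{-1/2}[s_0V_0,\ g].$$

Under hypothesis $i$, we have $M^*=s_0U_0V_0^\top+a_ig^\top$.

With probability at least $4/5$, both $\|g\|\ge s_0$ and $\langle g,w_j\rangle^2\le Cs_0^2\ell q/K$ for all $j$. The first holds because $K-c+1\ge K/2$ is large, and the second follows from the same union bound. On this event $s\ge s_0$ and

$$\tau_j=\|V_0^\top w_j\|^2+\langle g,w_j\rangle^2/\|g\|^2\le C\ell q/K.$$

Given the inputs, and with $g$ averaged out, $y$ is Gaussian. Its mean does not depend on $i$, and its covariance is

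$$\Psi_i=\sigma^2I+\frac{4s_0^2}K\big[\langle x_j,a_i\rangle\langle x_{j'},a_i\rangle P_{jj'}\big]_{j,j'},\qquad P_{jj'}=w_j^\top(I-V_0V_0^\top)w_{j'}.$$

The symmetrized divergence between two such laws is

$$\tfrac12\operatorname{tr}\big(\Psi_i^{-1}(\Psi_i-\Psi_{i'})\Psi_{i'}^{-1}(\Psi_i-\Psi_{i'})\big)\le\frac{\|\Psi_i-\Psi_{i'}\|_F^2}{2\sigma^4}.$$

We have $\|P\|_F^2\le K$, and the inputs have bounded fourth moments in every direction. So the expectation of the right side is at most $Cs_0^4\delta^2/(K\sigma^4)$. Take $\delta=C^{-1}\min\{1,\sigma^2\sqrt{dK}/s_0^2\}$. With probability at least $1/2-1/5$, the parameters are admissible and the error is at least $\delta/6$. Some admissible pair $(i,g)$ therefore proves the claim. ∎

Finally we examine the conditions of Theorem 5.7. Let $\beta_\omega$ be the largest number of disjoint index sets on which the $\omega_j$ form a basis of $\mathbb R^K$. Define $\beta_h$ in the same way for the $h_j$ in $\mathbb R^c$.

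**Proposition 5.10 (Necessity of the sample sizes).** Let $z=0$.

(a) If $\beta_\omega<c$ or $\beta_h<d$, then for any inputs a whole line of matrices of rank at most $c$ fits the data.

(b) One can multiply each pair $(\omega_j,y_j)$ by a positive number so that $n_\star\ge\beta_\omega/3$ and $m_\star\ge\beta_h/3$.

(c) Let $d\ge2$, and take binary weights with $n\le\log_2K$ samples per cluster. For some $B^*$ and some design satisfying Assumption 1, the data fail to determine the heads with probability at least $1-1/e$, even when $B^*$ is known.

*Proof.* (a) Edmonds' theorem [29] says that a family of vectors contains $b$ disjoint bases if and only if, for every subspace $L$, at least $b\operatorname{codim}L$ of its members lie outside $L$.

If $\beta_\omega<c$, choose $L$ with fewer than $c\operatorname{codim}L$ of the $w_j$ outside it. The matrices $\Delta=UA$, with $A\in\mathbb R^{c\times K}$ vanishing on $L$, form a space of dimension $c\operatorname{codim}L$. Only samples outside $L$ constrain them, so some $\Delta\ne0$ has $\mathcal A(\Delta)=0$. Every $M^*+t\Delta$ has rank at most $c$.

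If $\beta_h<d$, argue in the same way with $\Delta=AV^\top$ and the vectors $V^\top w_j$. These vectors are an invertible linear image of the $h_j$.

(b) We use a log-determinant scaling argument in the spirit of [30]. On $t\in(-\infty,0]^N$, minimize

$$F(t)=\frac{\beta_\omega}3\log\det\sum_je^{t_j}\omega_j\omega_j^\top+\frac{\beta_h}3\log\det\sum_je^{t_j}h_jh_j^\top-\sum_jt_j.$$

For each basis with index set $I$, the corresponding log-determinant is at least $\sum_{j\in I}t_j$ minus a constant. Summing over disjoint bases gives $F(t)\ge\frac13\|t\|_1$ minus a constant, so a minimizer exists. There every partial derivative is at most zero. After multiplying sample $j$ by $e^{t_j/2}$, this says $\beta_\omega\ell_j/3+\beta_h\tau_j/3\le1$.

(c) Let the inputs have independent random sign coordinates, and let the first column of $B^*$ be $(e_1+e_2)/\sqrt2$. All inputs of a given cluster are orthogonal to this column with probability $2^{-n}\ge1/K$. So this happens for some cluster with probability at least $1-1/e$. The first coordinate of its head then affects no label. ∎

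**Remark 5.11 (Optimality).** By Proposition 5.10(a) and (b), every identifiable noiseless instance has $n_\star\ge c/3$ and $m_\star\ge d/3$ after rescaling. Part (c) shows that $\log K$ is needed under Assumption 1.

For the rate, take $\log T+C\le u\le d$. This is possible for large $d$ unless $K$ is doubly exponential in $d$. If $K\le d$, the first term of (14) dominates whenever the bound is below one. Theorem 5.9(a) then matches it for every $\Theta^*$. If $K>d$, then (6) shows that the instances of Theorem 5.9(b) satisfy $m_\star\ge CT(d+u)$, once the constant in the condition on $n_\star$ is large enough. In both cases (14), capped at one, is the minimax rate for the given weights.

**Remark 5.12 (Hidden memberships).** Suppose, as in FedEM [2], that sample $j$ comes from an unobserved cluster $k_j$, drawn from the probability vector $\omega_j$ independently of $x_j$. Then (1) holds with noise $z_j+x_j^\top B^*(\theta_{k_j}^*-h_j)$. This noise satisfies Assumption 2 at level $\sigma+C\max_k\|\theta_k^*\|$. So Theorem 5.8(b) recovers the representation without identifying the cluster of any sample.

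## 6 Conclusion and Limitations

We removed the binary-weight assumption, the balance requirement and the constant error floor from the linear representation guarantee of [3]. For arbitrary given weights, we proved exact recovery under conditions of optimal order and determined the minimax subspace rate.

Several limitations remain. As in [3], the weights are given rather than learned from the same samples. Our guarantees concern (3) and SoftRep, not the alternating scheme of [3], and SoftRep takes $c$ and $\sigma$ as inputs. We do not know whether the factor $T$ in the conditions of Theorem 5.8(a) is needed. The rescaling in Proposition 5.10(b) depends on $\Theta^*$, and we give no procedure for finding it from the data.
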